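\documentclass[english]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\rr}{\widetilde\theta}
\newcommand{\ul}{\underline\alpha}
\newcommand{\ol}{\overline\alpha}

\begin{document}
\title{Extrapolation without Small Stepsizes\\ in Markovian Linear Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Richardson--Romberg (RR) extrapolation reduces the bias of constant-stepsize linear stochastic approximation (LSA) with Markovian data. Its theory rests on a power series in the stepsize, which can diverge once the stepsize exceeds the inverse mixing time. We show that extrapolation does not need this series. For stochastic gradient descent (SGD) on convex quadratics, RR extrapolation of any order is a product of contractions on every data sequence. It is therefore consistent for all stationary ergodic data. For Markovian data with relaxation parameter $\tau$, each stepsize $\alpha\in(0,1]$ contributes a factor $\alpha\tau/(1+\alpha\tau)$ to the bias bound. This factor is sharp and is free of the dimension and the condition number. With $n$ samples, $O(\log n)$ stepsizes from any fixed subinterval of $(0,1)$ give an asymptotically efficient estimator.

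We also determine how far any algorithm can reduce the bias. Already for scalar problems, the smallest worst-case bias of an algorithm with memory $T$ is $\exp(-\Theta(\frac T\tau\log\frac T\tau))$, and RR extrapolation attains it. Finally, rational extrapolation gives efficiency at fixed stepsizes for general LSA throughout its interval of stability. This covers linear TD(0), with stepsizes and weights that depend on the problem only through the discount factor.
\end{abstract}

\section{Introduction}

This paper concerns the linear stochastic approximation (LSA) recursion
\begin{equation}\label{eq:lsa}
\theta^{(\alpha)}_{k+1}=\theta^{(\alpha)}_k+\alpha\big(A(x_k)\theta^{(\alpha)}_k+b(x_k)\big),\qquad k=0,1,\ldots,
\end{equation}
run with a constant stepsize $\alpha$ on a Markov chain $(x_k)$. Its target is the root $\theta^*$ of the averaged equation $\bar A\theta+\bar b=0$. Least-squares SGD and TD learning are the main examples.

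Huo, Chen and Xie \cite{HCX22} showed that the long-run mean of \eqref{eq:lsa} misses $\theta^*$ by a power series $\sum_{i\ge1}\alpha^iB^{(i)}$. They proposed to run $m$ stepsizes on the same data and to cancel the first $m-1$ terms by Richardson--Romberg (RR) extrapolation. The aim is to have three things at once: geometric forgetting, optimal variance and negligible bias.

That argument is perturbative. It needs stepsizes below a problem-dependent multiple of the inverse mixing time, which the user rarely knows. It does not control the variance as $m$ grows, while the RR weights can grow exponentially. The experiments in \cite{HCX22} nevertheless succeed far outside the permitted range. We ask whether the stepsizes have to be small at all, and whether some other method could remove more of the bias. Our first three answers concern SGD on convex quadratics.

\paragraph*{Extrapolation as a cascade.}
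The RR iterate is identical to the output of $m$ recursions in series, each tracking the one before. Each stage is a contraction on every data sequence. Up to an initial transient, the RR iterate is pathwise at least as accurate as a single run with stepsize of order $(\sum_j\alpha_j^{-2})^{-1/2}$. No mixing is used.

\paragraph*{Bias and mixing time.}
For all stepsizes in $(0,1]$, the bias is at most
\[
\sigma\sqrt{1+\alpha_{\min}\tau}\ \prod_{j=1}^m\frac{\alpha_j\tau}{1+\alpha_j\tau},
\]
where $\sigma$ is the noise level and $\tau$ measures the relaxation time of the chain. For small stepsizes this is the familiar order $\alpha^m$. It also decays geometrically in $m$ when the bias series diverges at every stepsize used.

\paragraph*{Efficiency with fixed stepsizes.}
With $O(\log n)$ stepsizes from a fixed interval and a burn-in of $O(\log n)$ steps, the averaged RR iterate has the optimal asymptotic covariance and bias $o(n^{-1/2})$. All three aims are met, and no stepsize tends to zero.

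\paragraph*{The limit of bias reduction.}
With i.i.d.\ data, plain LSA forgets geometrically and is unbiased. We show that no algorithm does both over a class of Markov chains, even one that mixes in a few steps. We find the order of the optimal exponent in the trade-off and show that RR extrapolation achieves it.

\paragraph*{General LSA.}
For nonsymmetric $A(x)$ the stages need not contract. Efficiency at fixed stepsizes remains possible with different weights and polylogarithmically many runs.

\paragraph*{Paper Organization:}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} fixes the setting. The results are in Section~\ref{sec:main}. Section~\ref{sec:example} solves an example exactly, Section~\ref{sec:outline} describes the proofs, and Section~\ref{sec:conclusion} concludes. The Appendix contains complete proofs.

\section{Related Work}\label{sec:related}

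\subsection{Constant Stepsizes and Extrapolation}

RR extrapolation for SGD was analyzed in \cite{DDB20}. The Markovian bias and its reduction are studied in \cite{NWB20,HCX22,LM23,HCX24}, and for nonlinear updates in \cite{HZCX24,AG24,ZX26}. Levin, Naumov and Samsonov \cite{LNS25} give moment bounds for two-stepsize RR extrapolation in Markovian LSA whose leading term has the optimal covariance \cite{PJ92,MPWB21}. Their stepsize is at most a multiple of the inverse mixing time, and it must shrink with $n$ for the bias to be negligible. Recent inference for constant-stepsize TD likewise reaches the true target through a horizon-dependent stepsize \cite{ZZS26}. We know of no earlier guarantee for extrapolation with Markovian data outside the small-stepsize regime.

\subsection{Worst-Case Analysis of SGD and TD Learning}

The energy inequality \eqref{eq:energy} for a single run is classical. It underlies the $H^\infty$ optimality of the LMS filter \cite{HSK96} and the loss bounds of \cite{CLW96}. Our stability argument for TD(0) follows the worst-case analysis of Schapire and Warmuth \cite{SW96}. Constant-gain regression with ergodic data goes back at least to \cite{GW96}. What we add is that runs at different stepsizes are functions of one contraction, so von Neumann's inequality \cite{vN51} controls their linear combinations.

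\subsection{Tools from Approximation Theory}

The cascade identity is a form of the resolvent identity. It parallels the equality of extrapolated and iterated Tikhonov regularization \cite{HPR07}; see also \cite{Bac21}. Our lower bound uses the principle that exponentially fading dependence forces analyticity, familiar from Bernoulli factories \cite{NP05}. The weights for general LSA come from optimal recovery of bounded analytic functions \cite{Osi76}.

\section{Set-up and Assumptions}\label{sec:setup}

\subsection{Problem Set-up}

Let $P$ be the kernel of $(x_k)$ and $\pi$ its stationary law. Put $\bar A=\pi A$, $\bar b=\pi b$ and $\eps(x)=A(x)\theta^*+b(x)$, so that $\pi\eps=0$. All runs share the data and a deterministic starting point $\theta_0$. For distinct stepsizes $\alpha_1,\ldots,\alpha_m$, the RR iterate is the value at $\alpha=0$ of the polynomial that interpolates the runs:
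\begin{equation}\label{eq:rr}
\rr_k=\sum_{i=1}^m h^{(m)}_i\theta^{(\alpha_i)}_k,\qquad h_i^{(m)}=\prod_{l\le m,\ l\ne i}\frac{\alpha_l}{\alpha_l-\alpha_i}.
\end{equation}

\subsection{Assumptions}

The first two assumptions are those of \cite{HCX22}, up to a rescaling of $A$ and $b$.

\begin{assumption}\label{a:chain}
The chain is uniformly ergodic on a Borel state space, and $x_0\sim\pi$.
\end{assumption}

\begin{assumption}\label{a:lsa}
The functions $A$ and $b$ are bounded, and $\bar A$ is Hurwitz.
\end{assumption}

The next assumption strengthens Assumption~\ref{a:lsa}. It describes SGD on convex quadratic losses that are bounded below. We write $H^+$ for the pseudoinverse.

\begin{assumption}\label{a:quad}
We have $A(x)=-H(x)$, where $H(x)$ is symmetric, $0\preceq H(x)\preceq I$ and $\bar H:=\pi H\succ0$. The function $b$ is bounded, $b(x)$ lies in the range of $H(x)$, and $\sigma^2:=\pi(\eps^\top H^+\eps)<\infty$.
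\end{assumption}

For regression of $y$ on a covariate $g$ with $\|g\|\le1$, we have $H=gg^\top$, $b=yg$ and $\sigma^2\le\E(y-g^\top\theta^*)^2$. The model may be misspecified.

\subsection{Notations}

Write $H_k=H(x_k)$, and similarly $A_k,b_k,\eps_k$. For $M\succeq0$ let $\|v\|_M^2=v^\top Mv$. The $L^2$ norm of a random vector is $\|\cdot\|_2$. For a function $z$ of the state, $\|z\|_\pi^2=\pi\|z\|^2$ and $|z|_H^2=\pi(z^\top Hz)$. Let $\Pi=1\otimes\pi$, let $P^*$ be the adjoint of $P$ in $L^2(\pi)$, and set
\[
\rho=\|P-\Pi\|_{L^2(\pi)},\qquad \tau=\frac{\rho}{1-\rho}.
\]
For a reversible chain with absolute spectral gap $\gamma^\star$, this is $\tau=(1-\gamma^\star)/\gamma^\star$. For any sequence, $[v]_{k_0,n}=\frac1n\sum_{k=k_0}^{k_0+n-1}v_k$. Let $\Sigma=\lim_n n\operatorname{Var}([\eps]_{0,n})$. The constants $c,C>0$ may change from line to line.

\section{Main Results}\label{sec:main}

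\subsection{Extrapolation as a Cascade}

\begin{proposition}\label{prop:cascade}
For any LSA and any data sequence, let $v^1=\theta^{(\alpha_1)}$ and
\begin{equation}\label{eq:cascade}
v^j_{k+1}=v^j_k+\alpha_jA_k\big(v^j_k-v^{j-1}_k\big),\qquad v_0^j=\theta_0,\qquad j=2,\ldots,m.
\end{equation}
Then $\rr_k=v^m_k$ for all $k$.
\end{proposition}

The cascade costs the same as $m$ separate runs and involves no large weights. It also makes sense for repeated stepsizes, in which case we take it as the definition of $\rr_k$. By continuity, $\rr_k$ is always symmetric in the stepsizes.

For $\alpha_j\in(0,1]$, define the \emph{delay} $D$ and the \emph{effective stepsize} $\beta\in(0,1]$ by
\begin{equation}\label{eq:beta}
D=\sum_{j=1}^m\frac1{\alpha_j},\qquad \frac{1-\beta}{\beta^2}=\sum_{j=1}^m\frac{1-\alpha_j}{\alpha_j^2}.
\end{equation}

\begin{thm}\label{thm:path}
Let $A_k=-H_k$ and $b_k$ be arbitrary sequences with $0\preceq H_k\preceq I$ and $b_k$ in the range of $H_k$. For all $\alpha_1,\ldots,\alpha_m\in(0,1]$, $u\in\R^d$ and $n\ge1$,
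\[
\Big(\sum_{k<n}\|\rr_k-u\|_{H_k}^2\Big)^{1/2}\le\Big(\sum_{k<n}\|\theta^{(\beta)}_k-u\|_{H_k}^2\Big)^{1/2}+2\sqrt D\,\|\theta_0-u\|.
\]
\end{thm}

For regression, $\|\theta-u\|_{H_k}$ is the difference between the two predictions at time $k$. The theorem says that extrapolation never amplifies noise in this norm, however large its weights are. It has the following consequence for data with no mixing at all.

\begin{cor}\label{cor:ergodic}
Let $(x_k)$ be any stationary ergodic process with marginal $\pi$, and let Assumption~\ref{a:quad} hold. If $\sup_j\alpha_j<1$, then almost surely
\[
\lim_{m\to\infty}\ \limsup_{n\to\infty}\ \frac1n\sum_{k<n}\|\rr_k-\theta^*\|_{H_k}^2=0.
\]
\end{cor}

\subsection{Bias and Mixing Time}

\begin{thm}\label{thm:bias}
Suppose that Assumptions~\ref{a:chain} and~\ref{a:quad} hold and $\rho<1$. For all $m\ge1$ and $\alpha_1,\ldots,\alpha_m\in(0,1]$, the following limits exist and satisfy
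\begin{align}
\Big\|\lim_{k\to\infty}\E\rr_k-\theta^*\Big\|_{\bar H}&\le\sigma\sqrt{1+\alpha_{\min}\tau}\ \prod_{j=1}^m\frac{\alpha_j\tau}{1+\alpha_j\tau},\label{eq:bias}\\
\lim_{k\to\infty}\E\|\rr_k-\theta^*\|_{H_k}^2&\le\sigma^2(1+\tau)\beta.\label{eq:raw}
\end{align}
\end{thm}

For comparison, \cite[Theorem 4.4]{HCX22} bounds $\|B^{(i)}\|$ by $(C\tau)^i$ for reversible chains, where $C$ depends on $\bar A^{-1}$. That bound is useful only when $C\alpha\tau<1$. Theorem~\ref{thm:bias} needs neither reversibility nor any relation between $\alpha$ and $\tau$. Its constants do not involve $d$ or the eigenvalues of $\bar H$. Section~\ref{sec:example} shows that $\tau$ cannot be replaced by a smaller multiple of itself in the product.

Every factor in the product is below one, so a stepsize that is too large for the mixing time never worsens the bound. For a given delay $D$, the product $\prod_j(1+1/(\alpha_j\tau))^{-1}$ even improves when a small stepsize is split into several larger ones. Its exponent approaches $-D/\tau$ when all $\alpha_j\tau$ are large.

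\subsection{Averaging and Efficiency}

The next theorem allows $\rho=1$.

\begin{thm}\label{thm:eff}
Suppose that Assumptions~\ref{a:chain} and~\ref{a:quad} hold, and fix $0<\ul\le\ol<1$. There are $c,C>0$, depending only on $(H,b,P,\ul,\ol)$, such that for all $m,n\ge1$, all $\alpha_1,\ldots,\alpha_m\in[\ul,\ol]$ and all $k_0\ge Cm$,
\[
\Big\|[\rr]_{k_0,n}-\theta^*-\bar H^{-1}[\eps]_{k_0,n}\Big\|_2\le C\Big(e^{-cm}+\frac{m^{-1/4}}{\sqrt n}+\frac mn+(1+\|\theta_0\|)e^{-ck_0}\Big).
\]
\end{thm}

The four terms are the bias, the excess fluctuation, a boundary term and the optimization error. Take $m$ and $k_0$ to be suitable large multiples of $\log n$. Each term is then $o(n^{-1/2})$, so
\[
\sqrt n\big([\rr]_{k_0,n}-\theta^*\big)\Rightarrow\mathcal N\big(0,\bar H^{-1}\Sigma\bar H^{-1}\big),
\]
and the second moments converge. This is the optimal covariance \cite{MPWB21}. The choice $\alpha_j=1/2$ for all $j$ achieves it for every uniformly ergodic chain. With $m=\lceil\log^2n\rceil$ and $k_0=\lceil\log^3n\rceil$, no knowledge of the chain or of $\bar H$ is needed.

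\subsection{The Limit of Bias Reduction}

For $\tau\ge1$, let $\mathcal C_\tau$ be the class of scalar problems with a stationary finite-state chain, $\rho\le\tau/(1+\tau)$, $H(x)\in[1/2,1]$ and $|b(x)|\le1$. We identify a time-homogeneous algorithm with its steady-state output. This is an arbitrary measurable function $F$ of the past observations $(H_k,b_k)_{k<0}$. Its bias $|\E F-\theta^*|$ is the error left after unlimited averaging.

\begin{definition}\label{def:memory}
The algorithm $F$ has \emph{memory $T$} if, for each $k\ge0$, there is a function $F_k$ of the last $k$ observations with $\|F-F_k\|_2\le6e^{-k/T}$ for every problem in $\mathcal C_\tau$.
\end{definition}

The constant $6$ is a normalization. Any recursion that forgets its initial state at this rate in mean square qualifies, whatever its dimension: take for $F_k$ the output after a restart $k$ steps ago.

\begin{thm}\label{thm:memory}
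There are absolute constants $c,C,B_0>0$ such that, whenever $\tau\ge1$ and $B:=T/\tau\ge B_0$,
\[
e^{-CB\log B}\le\inf_{F\text{ of memory }T}\ \sup_{\mathcal C_\tau}\ |\E F-\theta^*|\le e^{-cB\log B}.
\]
RR extrapolation attains the upper bound. The lower bound uses only reversible chains with at most four states.
\end{thm}

In particular, no geometrically forgetting algorithm is unbiased on all of $\mathcal C_1$. The bias found in \cite{HCX22} is thus a cost of forgetting dependent data, whatever the update rule.

\subsection{General LSA and Implications for TD Learning}

If $A$ is constant and $-A$ has a non-real eigenvalue $\lambda$, one stage of \eqref{eq:cascade} has frequency response $\alpha\lambda/(e^{i\omega}-1+\alpha\lambda)$. Its modulus exceeds one at some small frequency, so Theorem~\ref{thm:path} does not extend. We therefore change the weights. Call $\alpha\in\mathbb C$ \emph{stable} if, for some $l\ge1$,
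\[
\sup_x\E\big[\|(I+\alpha A_{l-1})\cdots(I+\alpha A_0)\|^2\mid x_0=x\big]<1.
\]

\begin{thm}\label{thm:general}
Suppose that Assumptions~\ref{a:chain} and~\ref{a:lsa} hold and that every $\alpha\in(0,\ol]$ is stable. Let $\alpha_1,\alpha_2,\ldots$ be distinct numbers in $[\ul,\ol]$, where $\ul>0$. There are $p<\infty$ and deterministic real weights $h_{j,n}$ such that, with $m=\lceil(\log n)^p\rceil$,
\[
\Big\|\sum_{j=1}^mh_{j,n}[\theta^{(\alpha_j)}]_{0,n}-\theta^*+\bar A^{-1}[\eps]_{0,n}\Big\|_2=o(n^{-1/2}).
\]
\end{thm}

The weights are explicit. They depend on the problem only through the radius and angle of a sector of complex stepsizes on which the iterates stay bounded. Only real stepsizes are run. Unlike the cascade, this construction uses very large weights and needs extended numerical precision.

Linear TD(0) with discount $\gamma\in[0,1)$ has $x_k=(s_k,s_{k+1})$, $A_k=\phi_k(\gamma\phi_{k+1}-\phi_k)^\top$ and $b_k=r(s_k)\phi_k$, where $\phi_k=\phi(s_k)$.

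\begin{cor}\label{cor:td}
Let $(s_k)$ be stationary and uniformly ergodic, let $r$ be bounded, and suppose that $\|\phi\|\le1$ and $\E\phi_0\phi_0^\top\succ0$. The conclusion of Theorem~\ref{thm:general} holds for TD(0) whenever $\ol<(1-\gamma)/28$. The exponent $p$ depends only on $\gamma$, and the weights depend only on $\gamma$, $n$ and the stepsizes.
\end{cor}

\section{An Exactly Solvable Example}\label{sec:example}

Take $d=1$, two equally likely states, $P=\rho I+(1-\rho)\Pi$, $H=(1,h)$ with $0<h<1$, and $b=(1,-1)$. Then $\theta^*=0$. Let $\lambda=2h/(1+h)$, and let $z^j(x)$ be the stationary mean of $v^j_k$ given $x_k=x$. The mean equation \eqref{eq:mean} below becomes
\[
z^j-\pi z^j=-\alpha_j\tau H(z^j-z^{j-1}),\qquad Hz^0=b.
\]
Its solution has $Hz^j=a_j(1,-1)$, where $a_0=1$ and $a_j/\lambda=-\alpha_j\tau(a_j-a_{j-1})$. Hence
\[
\lim_{k\to\infty}\E\rr_k=-\frac{1-h}{2h}\prod_{j=1}^m\frac{\alpha_j\lambda\tau}{1+\alpha_j\lambda\tau}.
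\]
Since $\lambda$ can be arbitrarily close to one, the factors in \eqref{eq:bias} are sharp.

For $m=1$ the bias series has radius of convergence $1/(\lambda\tau)$. With $h=1/2$ and $\tau=30$, the stepsize $1/2$ is ten times this radius. The cascade at that stepsize still has bias $-\frac12(10/11)^m$. Its magnitude is about $0.45$ for $m=1$ and $3.6\times10^{-5}$ for $m=100$.

\section{Proof Outline}\label{sec:outline}

\subsection{A Pilot Inequality}

For $0\preceq H\preceq I$, $\alpha\in(0,1]$ and vectors $w,v$, expanding the square and using $H^2\preceq H$ gives
\begin{equation}\label{eq:energy}
\|w-\alpha H(w-v)\|^2\le\|w\|^2-\alpha\Big(\|w\|_H^2-\|v\|_H^2+(1-\alpha)\|w-v\|_H^2\Big).
\end{equation}
We apply this to sample paths, to conditional means, and to a time-reversed cascade.

\subsection{Proof Outline of Theorems~\ref{thm:path}, \ref{thm:bias} and~\ref{thm:eff}}

Let $U$ be the operator on paths given by one stage with stepsize one. By \eqref{eq:energy} it is a contraction. A stage with stepsize $\alpha$ equals $g_\alpha(U)$, where $g_\alpha$ is the generating function of a geometric random variable with mean $1/\alpha$. RR extrapolation multiplies these generating functions. It is therefore a convex combination of powers of $U$, and \eqref{eq:beta} records the mean and variance of the random power. In effect we expand around $\alpha=1$ instead of $\alpha=0$.

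On conditional means, $U$ contracts by the factor $\rho$, and $g_\alpha(\rho)=\alpha\tau/(1+\alpha\tau)$. This gives the bias bound. For the variance we solve the Poisson equation of the whole cascade. Its solution is a reversed cascade, whose coefficients decay geometrically away from the last stage. Only the late stages matter, and these have small fluctuations.

\subsection{Proof Outline of Theorems~\ref{thm:memory} and~\ref{thm:general}}

For the lower bound we perturb i.i.d.\ data by a weak hidden chain with correlation $\lambda$. The second-order response of an algorithm is a function $W(\lambda)$, which is controlled slightly beyond the unit disc. Small bias forces $W\approx0$ on $[0,1/2]$. It also forces $W(1)$ to match the curvature of $\bar H\mapsto\bar b/\bar H$. The two-constants theorem limits how well both can hold.

For general LSA, the averaged iterate is a bounded $L^2$-valued analytic function on a sector of stepsizes. Runs at fixed stepsizes therefore reproduce runs at small stepsizes, including their noise.

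\section{Conclusion}\label{sec:conclusion}

Extrapolation removes the Markovian bias without small stepsizes. For quadratic SGD it does so at a sharp rate and with optimal asymptotic variance. On scalar problems it attains the optimal order of the exponent in the trade-off between bias and memory.

Slow mixing still has a cost. When $\alpha\tau$ is large, about $\alpha\tau$ stages are needed for each constant-factor reduction of the bias. The constants in Theorem~\ref{thm:eff} depend on the mixing time and the conditioning, and we do not claim a smaller sample complexity than well-tuned small stepsizes achieve. We leave open a numerically stable form of Theorem~\ref{thm:general}, the constant in the exponent of Theorem~\ref{thm:memory}, and an analogue of \eqref{eq:bias} for nonlinear updates.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:cascade}}

Set $v^j=\sum_{i\le j}h_i^{(j)}\theta^{(\alpha_i)}$ and $h_j^{(j-1)}=0$. From \eqref{eq:rr},
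\[
\alpha_ih_i^{(j)}=\alpha_j\big(h_i^{(j)}-h_i^{(j-1)}\big),\qquad i\le j.
\]
Each set of weights sums to one. So $v_0^j=\theta_0$, and $\sum_i\alpha_ih_i^{(j)}=0$ for $j\ge2$. Therefore
\[
v^j_{k+1}-v^j_k=\sum_{i\le j}\alpha_ih_i^{(j)}\big(A_k\theta_k^{(\alpha_i)}+b_k\big)=\alpha_jA_k(v^j_k-v^{j-1}_k).
\]
\qed

\subsection{Proof of Theorem~\ref{thm:path}}

Give sequences $(v_k)_{0\le k<n}$ the seminorm $|v|^2=\sum_{k<n}\|v_k\|_{H_k}^2$. Let $G_\alpha v$ be the sequence $w$ with $w_0=0$ and $w_{k+1}=w_k-\alpha H_k(w_k-v_k)$, and put $U=G_1$. Summing \eqref{eq:energy} gives $|Uv|\le|v|$. Thus $U$ induces a contraction on the Hilbert space obtained by factoring out sequences of seminorm zero. It is nilpotent, since $(Uv)_k$ depends only on $v_0,\ldots,v_{k-1}$.

The recursion for $w=G_\alpha v$ can be written as $w=U((1-\alpha)w+\alpha v)$. Hence
\[
G_\alpha=g_\alpha(U),\qquad g_\alpha(z)=\frac{\alpha z}{1-(1-\alpha)z}.
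\]

Suppose first that $\theta_0=u$, and let $v^0_k=H_k^+b_k-u$. Then $\theta^{(\beta)}-u=G_\beta v^0$, and Proposition~\ref{prop:cascade} gives $\rr-u=G_{\alpha_m}\cdots G_{\alpha_1}v^0$. So
\[
\rr-u=r(U)(\theta^{(\beta)}-u),\qquad r=g_\beta^{-1}\textstyle\prod_jg_{\alpha_j},
\]
where $g_\beta^{-1}=1/g_\beta$. The rational function $r$ has no pole in the closed unit disc. For $|z|=1$ we have $|g_\alpha(z)|^{-2}=1+|1-z|^2(1-\alpha)/\alpha^2$. Together with \eqref{eq:beta} and $\prod_j(1+a_j)\ge1+\sum_ja_j$ for $a_j\ge0$, this gives $|r(z)|\le1$. Von Neumann's inequality \cite{vN51} states that $\|r(U)\|\le\max_{|z|=1}|r(z)|$ for every Hilbert-space contraction $U$. Hence $|\rr-u|\le|\theta^{(\beta)}-u|$.

For general $\theta_0$, linearity adds to $\rr-u$ the last stage of a cascade $d^j$ with input $d^0=0$ and initial values $d^j_0=\theta_0-u$. By \eqref{eq:energy}, $|d^j|^2\le|d^{j-1}|^2+\|\theta_0-u\|^2/\alpha_j$. So $|d^m|\le\sqrt D\|\theta_0-u\|$. The corresponding term for $\theta^{(\beta)}$ is at most $\beta^{-1/2}\|\theta_0-u\|$. Finally $1/\beta\le D$, because $\beta^{-1}(\beta^{-1}-1)=\sum_j\alpha_j^{-1}(\alpha_j^{-1}-1)\le D(D-1)$. \qed

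\subsection{Proof of Corollary~\ref{cor:ergodic}}

As $m\to\infty$, $\beta\to0$. The contribution of $\theta_0-\theta^*$ is bounded in $n$ by the previous proof, so we may take $\theta_0=\theta^*$. By Theorem~\ref{thm:path} it suffices to treat $e_k=\theta_k^{(\beta)}-\theta^*$.

Let $v_k=H_k^+\eps_k$. By the ergodic theorem, $|v|^2/n\to\sigma^2$. Summing \eqref{eq:energy} gives $|e|^2+(1-\beta)|e-v|^2\le|v|^2$. Hence $|e|\le|v|$ and, on expanding $|e-v|^2$,
\begin{equation}\label{eq:cross}
|e|^2\le\beta|v|^2+\Big|\sum_{k<n}e_k^\top\eps_k\Big|.
\end{equation}
Also $\|e_{k+1}-e_k\|\le\beta\|e_k-v_k\|_{H_k}$, so the increments have asymptotic root mean square at most $2\beta\sigma$.

Cut time into blocks of length $l$, and let $\hat e_k$ be the value of $e$ at the start of the block containing $k$. The asymptotic root mean square of $\|e_k-\hat e_k\|$ is at most $2l\beta\sigma$, and that of $\|\hat e_k\|_{H_k}$ is at most $\sigma(1+2l\beta)$.

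Let $\hat H$ and $\hat\eps$ be the averages of $H_k$ and $\eps_k$ over a block, and put $s_l^2=\hat\eps^\top\hat H^+\hat\eps$. On that block, $|\hat e^\top\hat\eps|\le\|\hat e\|_{\hat H}\,s_l$. We have $s_l^2=\sup_w(2w^\top\hat\eps-\|w\|^2_{\hat H})$, which is at most the block average of $\|v_k\|_{H_k}^2$. So the variables $s_l^2$ are uniformly integrable. They tend to zero almost surely as $l\to\infty$, because $\bar H\succ0$ and $\pi\eps=0$. Thus $\E s_l^2\to0$.

By the ergodic theorem, for at least one of the $l$ possible offsets of the blocks, the limiting average of $s_l^2$ over the blocks is at most $\E s_l^2$. Since $|e|^2$ increases with $n$, we may let $n$ run through the ends of these blocks. Using $\|\eps_k\|\le\|v_k\|_{H_k}$ and Cauchy--Schwarz in \eqref{eq:cross}, we obtain
\[
\limsup_n|e|^2/n\le\beta\sigma^2+2l\beta\sigma^2+\sigma(1+2l\beta)(\E s_l^2)^{1/2}.
\]
Let $\beta\to0$ and then $l\to\infty$. \qed

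\subsection{Proof of Theorem~\ref{thm:bias}}

Steps 1 and 2 use only Assumptions~\ref{a:chain} and~\ref{a:quad}. Extend the chain to $k\in\mathbb Z$, and let $\cF_k=\sigma(x_s:s\le k)$.

\subsubsection{Step 1: The Stationary Cascade}

Let $\alpha\in[\ul,1]$, $w_{k+1}=(I-\alpha H_k)w_k$ and $Q=\sum_{k<l}\|w_k\|_{H_k}^2$. Then $\|w_l\|^2\le\|w_0\|^2-\alpha Q$ and $\|w_k-w_0\|^2\le lQ$ for $k\le l$. Hence $\sum_{k<l}\|w_0\|_{H_k}^2\le2(1+l^2)Q$. By uniform ergodicity, for some $l$ the event $\sum_{k<l}H_k\succeq l\bar H/2$ has probability at least $1/2$ from every initial state. On this event $\|w_l\|\le(1-c)\|w_0\|$ for all $w_0$, and the norm never increases. The products $M_{s,k}=(I-\alpha H_{k-1})\cdots(I-\alpha H_s)$ therefore satisfy
\begin{equation}\label{eq:stable}
\E\big[\|M_{s,k}\|^2\mid\cF_s\big]\le Ce^{-c(k-s)}.
\end{equation}

Set $e^0_k=H_k^+\eps_k$ and $e^j_k=\alpha_j\sum_{s<k}M_{s+1,k}H_se_s^{j-1}$, with $M$ formed from $\alpha_j$. By \eqref{eq:stable} these series converge in $L^2$, and
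\begin{equation}\label{eq:L2}
\|e^j_k\|_2^2\le C\,\E\|e_k^{j-1}\|_{H_k}^2.
\end{equation}
They form a stationary solution of the centered cascade
\begin{equation}\label{eq:centered}
e^j_{k+1}=e^j_k-\alpha_jH_k(e^j_k-e^{j-1}_k),\qquad j\ge1.
\end{equation}
By \eqref{eq:energy}, $\E\|e_k^j\|_{H_k}^2$ is nonincreasing in $j$. So $\|e_k^j\|_2\le C$ for all $j\ge1$.

The differences $d^j=v^j-\theta^*-e^j$ solve \eqref{eq:centered} with $d^0=0$. For small $c'>0$, \eqref{eq:stable} shows that $K_j=\sup_{k\ge0}e^{c'k}\|d_k^j\|_2$ obeys $K_j\le C(1+\|\theta_0\|+K_{j-1})$. Thus
\begin{equation}\label{eq:transient}
\|\rr_k-\theta^*-e_k^m\|_2\le C^m(1+\|\theta_0\|)e^{-c'k}.
\end{equation}
In particular, the limits in the theorem exist.

Let $z^j(x)=\E[e_k^j\mid x_k=x]$. Given $x_k$, the state $x_{k+1}$ is independent of the past. As in \cite{HCX22}, this yields
\begin{equation}\label{eq:mean}
z^j=P^*\big(z^j-\alpha_jH(z^j-z^{j-1})\big),\qquad \pi(Hz^0)=0,\qquad |z^0|_H=\sigma.
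\end{equation}

\subsubsection{Step 2: One Stage of the Mean Equation}

Uniform ergodicity makes $\|P^k-\Pi\|_{L^2(\pi)}$ decay geometrically. Hence $t:=1+\sum_{k\ge1}\|P^k-\Pi\|_{L^2(\pi)}$ is finite.

\begin{lem}\label{lem:stage}
Let $R\in\{P,P^*\}$ and $\alpha\in(0,1]$. Suppose that $z\in L^2(\pi)$ solves $z=R(z-\alpha H(z-z'))$, where $|z'|_H<\infty$ and $\pi(Hz')=0$. Put $\bar z=\pi z$. Then $\pi(Hz)=0$, and:
\begin{enumerate}
\item $|z|_H^2+\|\bar z\|_{\bar H}^2\le\|z-\bar z\|_\pi^2\le(2\alpha t)^2|z'|_H^2$ and $\big(1+\frac{1-\alpha}{\alpha^2t^2}\big)|z|_H^2\le|z'|_H^2$.
\item If $\rho<1$, then $|z|_H\le\frac{\alpha\tau}{1+\alpha\tau}|z'|_H$ and $\|\bar z\|_{\bar H}\le\frac{\alpha\tau}{\sqrt{1+\alpha\tau}}|z'|_H$.
\end{enumerate}
\end{lem}

\begin{proof}
Applying $\pi$ to the equation gives $\pi(Hz)=\pi(Hz')=0$. For every $f$ with $\pi(Hf)=0$,
\begin{equation}\label{eq:pyth}
|f-\bar z|_H^2=|f|_H^2+\|\bar z\|_{\bar H}^2.
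\end{equation}

Since $R$ is a contraction on $L^2(\pi)$, \eqref{eq:energy} gives $|z|_H^2+(1-\alpha)|z-z'|_H^2\le|z'|_H^2$. In particular $|z-z'|_H\le2|z'|_H$. Iterating the equation gives $z-\bar z=-\alpha\sum_{k\ge1}(R^k-\Pi)H(z-z')$. So $\|z-\bar z\|_\pi\le\alpha t|z-z'|_H$. Part 1 follows from these bounds, \eqref{eq:pyth} and $|\cdot|_H\le\|\cdot\|_\pi$.

For Part 2, put $z''=(1-\alpha)z+\alpha z'$. Then $z-\bar z=(R-\Pi)\big(z-\bar z-H(z-z'')\big)$. By \eqref{eq:energy} with stepsize one,
\[
\|z-\bar z\|_\pi^2\le\rho^2\big(\|z-\bar z\|_\pi^2-|z-\bar z|_H^2+|z''-\bar z|_H^2\big).
\]
As $|\cdot|_H\le\|\cdot\|_\pi$, this implies $|z-\bar z|_H\le\rho|z''-\bar z|_H$. Now \eqref{eq:pyth} gives
\[
|z|_H^2+(1-\rho^2)\|\bar z\|_{\bar H}^2\le\rho^2|z''|_H^2\le\rho^2\big((1-\alpha)|z|_H+\alpha|z'|_H\big)^2.
\]
Dropping the second term on the left yields $|z|_H\le\alpha\rho|z'|_H/(1-\rho+\alpha\rho)$, which is the first claim. For $0\le a<1$ we have $\max_s\{(as+y)^2-s^2\}=y^2/(1-a^2)$. Hence
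\[
\|\bar z\|_{\bar H}^2\le\frac{\alpha^2\rho^2|z'|_H^2}{(1-\rho^2)(1-\rho^2(1-\alpha)^2)}\le\frac{\alpha^2\rho^2|z'|_H^2}{(1-\rho)(1-\rho+\alpha\rho)}=\frac{\alpha^2\tau^2}{1+\alpha\tau}|z'|_H^2.\qedhere
\]
\end{proof}

\subsubsection{Step 3: Conclusion}

By symmetry we may assume that $\alpha_m=\alpha_{\min}$. Apply the first bound of Lemma~\ref{lem:stage}(2) to stages $1,\ldots,m-1$ of \eqref{eq:mean}, and the second bound to stage $m$. This proves \eqref{eq:bias}.

Let $e$ be the stationary error of a single run with stepsize $\beta$, and let $z$ be its conditional mean. Use Theorem~\ref{thm:path} with $\theta_0=u=\theta^*$, square, take expectations, divide by $n$ and let $n\to\infty$. This gives the first inequality in
\begin{equation}\label{eq:dominate}
\E\|e^m_k\|_{H_k}^2\le\E\|e_k\|_{H_k}^2\le\beta\sigma^2+|\E e_k^\top\eps_k|\le\beta\sigma^2+\sigma|z|_H.
\end{equation}
The second follows from the expectation of \eqref{eq:energy}, as in \eqref{eq:cross}. The third is Cauchy--Schwarz. None of them needs $\rho<1$. When $\rho<1$, Lemma~\ref{lem:stage}(2) gives $|z|_H\le\beta\tau\sigma$, which proves \eqref{eq:raw}. \qed

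\subsection{Proof of Theorem~\ref{thm:eff}}

By \eqref{eq:transient} and $k_0\ge Cm$, we may replace $\rr_k-\theta^*$ by $e^m_k$ at the cost of the last term in the bound. By stationarity we may then take $k_0=0$.

The effective stepsize of the first $j$ stages is at most $Cj^{-1/2}$, since $\ol<1$. In \eqref{eq:dominate}, Lemma~\ref{lem:stage}(1) gives $|z|_H\le2\beta t\sigma$. With \eqref{eq:L2}, we conclude that
\begin{equation}\label{eq:quarter}
\|e^j_k\|_2\le Cj^{-1/4},\qquad j\ge1.
\end{equation}

Divide \eqref{eq:centered} by $\alpha_j$ and sum over $j$ and $k$:
\[
\sum_{k<n}H_ke_k^m=\sum_{k<n}\eps_k-\sum_{j=1}^m\frac{e_n^j-e_0^j}{\alpha_j}.
\]
The last sum has $L^2$ norm at most $Cm$. Fix a unit vector $a$ and put $g=(\bar H-H)\bar H^{-1}a$. Then $\pi g=0$ and $a^\top e_k^m=a^\top\bar H^{-1}H_ke_k^m+g(x_k)^\top e_k^m$. Letting $a$ run through a basis, it remains to prove
\begin{equation}\label{eq:goal}
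\Big\|\sum_{k<n}g(x_k)^\top e_k^m\Big\|_2\le C\big(ne^{-cm}+\sqrt n\,m^{-1/4}\big).
\end{equation}

\subsubsection{Step 1: The Reversed Cascade}

For $j=m,m-1,\ldots,1$, define bounded functions by
\[
\zeta^j=P\psi^j,\qquad \psi^j=\zeta^j-\alpha_j\big(H\zeta^j-H\zeta^{j+1}\big),
\]
where $H\zeta^{m+1}$ stands for $g$. The powers of the map $\zeta\mapsto P((I-\alpha_jH)\zeta)$ decay geometrically in the supremum norm, by \eqref{eq:stable}. So these functions exist, and $\|\zeta^m\|_\infty\le C$. Applying $\pi$ gives $\pi(H\zeta^m)=\pi g=0$. Lemma~\ref{lem:stage}(1) and $\bar H\succ0$ then give $\|\zeta^j\|_\pi\le Cq^{m-j}$, where $q<1$ does not depend on $m$.

We upgrade this to a uniform bound. For $\eta>0$, norm the $m$-tuples of vectors by
\[
N(y)^2=\sum_{j=1}^m(1+\eta)^{m-j}\|y^j\|^2/\alpha_j.
\]
Consider the map $(y^j)\mapsto(y^j-\alpha_jH(x)(y^j-y^{j+1}))$, with $y^{m+1}=0$. By \eqref{eq:energy}, it increases $N^2$ by at most $\eta\sum_j(1+\eta)^{m-j}\|y^j\|^2_{H(x)}\le\eta N(y)^2$. Hence $Z(x)=N((\zeta^j(x))_j)$ satisfies
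\[
Z\le(1+\eta)PZ+\|g\|_\infty.
\]
Choose $l$ such that $P^lf\le\pi f+\|f\|_\infty/4$ for all bounded $f\ge0$. Then choose $\eta$ with $(1+\eta)^l\le2$ and $(1+\eta)q^2<1$. The latter gives $\pi Z\le C$. Iterating $l$ times,
\[
\|Z\|_\infty\le2\pi Z+\|Z\|_\infty/2+2l\|g\|_\infty.
\]
Thus $\|Z\|_\infty\le C$, and so
\begin{equation}\label{eq:dual}
\|\zeta^j\|_\infty+\|\psi^j\|_\infty\le Ce^{-c(m-j)}.
\end{equation}

\subsubsection{Step 2: Martingale Decomposition}

Let $\Phi_k=\sum_j\psi^j(x_k)^\top e_k^j/\alpha_j$. By \eqref{eq:quarter} and \eqref{eq:dual}, $\|\Phi_k\|_2\le Cm^{-1/4}$. Each $e^j_{k+1}$ is $\cF_k$-measurable, so
\[
\E[\Phi_{k+1}\mid\cF_k]=\sum_{j=1}^m\zeta^j(x_k)^\top\Big(\frac{e_k^j}{\alpha_j}-H_ke_k^j+H_ke_k^{j-1}\Big)=\Phi_k-g(x_k)^\top e_k^m+\zeta^1(x_k)^\top\eps_k.
\]
Summing over $k$,
\[
\sum_{k<n}g(x_k)^\top e_k^m=\sum_{k<n}\zeta^1(x_k)^\top\eps_k+\Phi_0-\Phi_n+\sum_{k<n}\big(\Phi_{k+1}-\E[\Phi_{k+1}\mid\cF_k]\big).
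\]
The first sum on the right is at most $Cne^{-cm}$ in absolute value, by \eqref{eq:dual}. The last sum has orthogonal terms. This proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:memory}}

All constants in this subsection are absolute.

\subsubsection{Upper Bound}

Take $m=\lfloor B\log B/256\rfloor$ stepsizes in $[\frac1{4\tau},\frac1{2\tau}]$, and let $F$ be the stationary RR iterate. On $\mathcal C_\tau$ we have $\sigma\le4$, and \eqref{eq:beta} gives $\beta\le1/(\tau\sqrt{2m})$. By Theorem~\ref{thm:bias},
\[
|\E F-\theta^*|\le C3^{-m},\qquad\|F-\theta^*\|_2\le Cm^{-1/4}.
\]
The first bound is the required one. It remains to check that $F$ has memory $T$. In one dimension every step of \eqref{eq:cascade} is a convex combination, with input $v^0_k=b_k/H_k\in[-2,2]$. So $|F|\le2$.

For $k\le T$, take $F_k=0$. The error is at most $2\le6e^{-k/T}$.

For $T<k<32m\tau$, take $F_k=\sum b_s/\sum H_s$, with sums over the last $k$ observations. Correlations at lag $i$ are at most $\rho^i$, so $\|F_k-\theta^*\|_2\le C\sqrt{\tau/k}$. Hence $\|F-F_k\|_2\le CB^{-1/4}$. This suffices for large $B_0$, since $e^{-k/T}\ge B^{-1/8}$.

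For $k\ge32m\tau$, let $F_k$ be the output of the cascade started from zero $k$ steps ago. Trace the convex combinations backward in time. At each step the stage index falls by one with weight at least $1/(8\tau)$. By Chernoff's bound,
\[
|F-F_k|\le2\,\Prob\big(\mathrm{Bin}(k,\tfrac1{8\tau})<m\big)\le2e^{-k/(32\tau)}\le2e^{-k/T}.
\]

\subsubsection{Lower Bound}

Suppose that $F$ has memory $T$ and bias at most $\eta=B^{-KB}$ on $\mathcal C_\tau$, where $B\ge4$. We derive a contradiction for a large absolute constant $K$.

\emph{Two families of problems.} The observations are $H=(3+Y)/4$ and $b=1/2$, where $Y\in\{-1,1\}$. For $u\in(-1,1)$ and $\lambda\in[0,1/2]$, consider two base kernels $P_0$.
\begin{enumerate}
\item[(I)] The $Y_i$ are i.i.d.\ with mean $u$. Here $\theta^*=2/(3+u)$.
\item[(II)] The state is $(S_i,Y_i)$. The $S_i$ form a symmetric chain on $\{-1,1\}$ with $\E S_iS_j=\lambda^{|i-j|}$. Given this chain, the $Y_i$ are independent with means $uS_i$. Here $\theta^*=2/3$.
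\end{enumerate}
Both kernels are reversible, with nontrivial eigenvalues in $[0,1/2]$. Let $P=(1-p)I+pP_0$ with $p=2/(1+\tau)$. Then $\rho\le1-p/2=\tau/(1+\tau)$, so these problems belong to $\mathcal C_\tau$.

\emph{Change of time.} By reversibility, the past can be generated backward from a $P_0$-sequence $Y_1,Y_2,\ldots$ and independent $p$-coins that decide when to move to the next entry. Let $f(Y_1,Y_2,\ldots)$ be the average of $F$ over the coins.

For $l\ge0$ put $k=\lfloor l/(2p)\rfloor$. Let $E_l$ be the event that fewer than $l$ of the first $k$ coins succeed. Then $\Prob(E_l^c)\le e^{(e-1)kp-l}\le e^{-l/8}$. Let $f_l$ be the average of $F_k\mathbf 1_{E_l}$ over the coins. It is a function of $Y_1,\ldots,Y_l$, and it is the same function for all the problems above.

Definition~\ref{def:memory} with $k=0$, together with $|\E F|\le3$, gives $\|F\|_2\le15$. So in each of these problems
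\begin{equation}\label{eq:trunc}
\|f-f_l\|_2\le6e^{-k/T}+15e^{-l/16}\le Ce^{-l/(4B)}.
\end{equation}

\emph{The second-order response.} Let $L=\lceil4B\log(1/\eta)\rceil$. Expand $f_L=\sum_{J\subseteq\{1,\ldots,L\}}a_J\prod_{i\in J}Y_i$, and define
\[
W(\lambda)=\sum_{1\le i<j\le L}a_{\{i,j\}}\lambda^{j-i}.
\]
In both families $\E f_L$ is a polynomial in $u$ of degree at most $L$. Its $u^2$ coefficient is $W(1)$ in family (I) and $W(\lambda)$ in family (II). By \eqref{eq:trunc}, this polynomial is within $C\eta$ of $\theta^*$ on $[-1,1]$.

On that interval, $2/(3+u)$ is within $3^{-L}\le\eta$ of its Taylor polynomial of degree $L$, whose $u^2$ coefficient is $2/27$. Markov's inequality \cite{Riv74} states that $\|Q'\|_\infty\le L^2\|Q\|_\infty$ on $[-1,1]$ for polynomials $Q$ of degree at most $L$. Applying it twice, we get for large $K$
\begin{equation}\label{eq:W}
|W(1)-2/27|\le CL^4\eta\le\sqrt\eta,\qquad\max_{0\le\lambda\le1/2}|W(\lambda)|\le CL^4\eta\le\sqrt\eta.
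\end{equation}

\emph{Analytic continuation.} In family (I) with $u=0$, the function $f_{j-1}$ is orthogonal to $Y_iY_j$. Hence $|a_{\{i,j\}}|\le\|f_L-f_{j-1}\|_2\le Ce^{-j/(4B)}$. It follows that $|W|\le CB^2$ on the disc of radius $R=e^{1/(8B)}$.

Let $\omega$ be the harmonic measure of the slit $[0,1/2]$ in this disc. Comparison with the unit disc shows that $\omega\ge c$ on $|\lambda|=3/4$. By the maximum principle on the annulus $3/4<|\lambda|<R$,
\[
\omega(1)\ge c\,\frac{\log R}{\log(4R/3)}\ge\frac{c'}B.
\]
The two-constants theorem \cite{Ran95} gives $|W(1)|\le M_0^{\omega(1)}M_1^{1-\omega(1)}$, where $M_0$ bounds $|W|$ on the slit and $M_1$ bounds it on the disc. So $|W(1)|\le CB^{2-c'K/2}$. For large $K$ this contradicts the first bound in \eqref{eq:W}. \qed

\subsection{Proof of Theorem~\ref{thm:general} and Corollary~\ref{cor:td}}

We use \cite[Proposition 6.1]{HCX22} in the following form. Under Assumptions~\ref{a:chain} and~\ref{a:lsa}, for all small real $\alpha>0$ and all $k\ge0$,
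\begin{equation}\label{eq:pilot}
\E\|\theta_k^{(\alpha)}-\theta^*\|^2\le Ce^{-c\alpha k}+C\alpha\log(1/\alpha).
\end{equation}
The proposition is stated for $k$ beyond the mixing time $O(\log(1/\alpha))$. For smaller $k$ the bound is immediate from \eqref{eq:lsa}. Its constants and its stepsize threshold are explicit functions of $\theta_0$, the mixing rate, the bounds on $A$, $b$ and $\bar A^{-1}$, and the extreme eigenvalues of the solution of the Lyapunov equation for $\bar A$.

\subsubsection{Step 1: A Sector of Stepsizes}

We claim that for some $R>\ol$ and $\delta\in(0,\pi/2)$,
\begin{equation}\label{eq:sector}
\sup_{\alpha\in\Omega}\ \sup_k\|\theta_k^{(\alpha)}\|_2<\infty,\qquad\Omega=\{\alpha:0<|\alpha|<R,\ |\arg\alpha|<\delta\}.
\end{equation}
A complex stepsize $|\alpha|e^{i\varphi}$ gives a real LSA on $\R^{2d}$ with stepsize $|\alpha|$ and coefficients $e^{i\varphi}(A,b)$. On a compact set of angles for which $e^{i\varphi}\bar A$ is Hurwitz, the Lyapunov solution is continuous, so \eqref{eq:pilot} holds uniformly. This covers small $|\alpha|$ and small $|\varphi|$.

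If $\alpha$ is stable, the defining inequality holds with the same $l$ and a bound $1-c$ on a complex neighborhood of $\alpha$, because $A$ is bounded. On that neighborhood $\|\theta_{k+l}\|_2\le\sqrt{1-c}\,\|\theta_k\|_2+C$. Finitely many such neighborhoods cover the rest of $(0,\ol]$. This proves \eqref{eq:sector}.

\subsubsection{Step 2: An Auxiliary Estimator with Small Stepsizes}

Let $G=\sum_{k\ge1}(P^k-\Pi)$, which is bounded in the supremum norm. For matrix-valued functions put $JY=Y-\pi(YA)\bar A^{-1}$, so that $\pi((JY)A)=0$. For small complex $\alpha$, a Neumann series gives a uniformly bounded solution, analytic in $\alpha$, of
\[
Z=JG(\alpha ZA+A-\bar A).
\]
The function $Y=\alpha ZA+A-\bar A$ has mean zero, so $(I-P)Z=PY$. Thus $\Psi=Z+Y$ satisfies $P\Psi=Z$.

For real $\alpha$, put $e_k=\theta_k^{(\alpha)}-\theta^*$ and $\Phi_k=\Psi(x_k)e_k$. Then
\begin{align*}
\E[\Phi_{k+1}\mid\cF_k]&=\Phi_k-(A_k-\bar A)e_k+\alpha Z(x_k)\eps_k,\\
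\bar Ae_k&=(e_{k+1}-e_k)/\alpha-\eps_k-(A_k-\bar A)e_k.
\end{align*}
Eliminate $(A_k-\bar A)e_k$ and sum over $k<n$. By \eqref{eq:pilot}, the resulting martingale has second moment at most $C/\alpha+Cn\alpha\log(1/\alpha)$. The centered sum of $Z(x_k)\eps_k$ has $L^2$ norm at most $C\sqrt n$. Therefore
\begin{equation}\label{eq:small}
\big\|[\theta^{(\alpha)}]_{0,n}-\theta^*+\bar A^{-1}[\eps]_{0,n}-\Delta(\alpha)\big\|_2\le C\sqrt{\frac{\alpha\log(1/\alpha)}n}+\frac C{\alpha n},
\end{equation}
where $\Delta(\alpha)=-\alpha\bar A^{-1}\pi(Z\eps)$ is analytic near zero and $\Delta(0)=0$.

Let $l=\lceil\log n\rceil$. Take the Chebyshev nodes $\nu_i=l^{-1}\sin^2\frac{(2i-1)\pi}{4l}\in[\frac1{4l^3},\frac1l]$, $i\le l$, with RR weights $w_i$. The Lebesgue constant of these nodes is $O(\log l)$ \cite{Riv74}, so $\sum_i|w_i|\le C\log l$. Comparing $\Delta$ with its Taylor polynomial of degree $l-1$ gives $\|\sum_iw_i\Delta(\nu_i)\|\le C(\log l)(C/l)^l=o(n^{-1/2})$. Combined with \eqref{eq:small}, this yields
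\begin{equation}\label{eq:aux}
\Big\|\sum_{i=1}^lw_i[\theta^{(\nu_i)}]_{0,n}-\theta^*+\bar A^{-1}[\eps]_{0,n}\Big\|_2=o(n^{-1/2}).
\end{equation}

\subsubsection{Step 3: Recovery from Fixed Stepsizes}

The map
\[
s(\alpha)=\frac{y}{1-y^2},\qquad y=(\alpha/R)^{\pi/(2\delta)},
\]
sends $\Omega$ conformally onto the right half-plane and is increasing on $(0,R)$. The iterates are polynomials in $\alpha$. By \eqref{eq:sector}, the formula $f(s(\alpha))=[\theta^{(\alpha)}]_{0,n}$ defines an $L^2$-valued analytic function with $\|f\|_2\le C$, uniformly in $n$.

Let $s_j=s(\alpha_j)$ and $\cB(s)=\prod_{j\le m}\frac{s-s_j}{s+s_j}$. For $0<s_0<s(\ul)$, set
\[
c_j(s_0)=\frac{2s_0\cB(s_0)}{(s_0^2-s_j^2)\,\cB'(s_j)}.
\]
The residues of $\frac{\cB(s_0)}{\cB(s)}\frac{2s_0f(s)}{s^2-s_0^2}$ in the right half-plane sum to $f(s_0)-\sum_jc_j(s_0)f(s_j)$. This function is $O(|s|^{-2})$ at infinity. Move the contour toward the imaginary axis, where $|\cB|=1$. Since $\frac1{2\pi}\int_\R\frac{2s_0}{y^2+s_0^2}\,dy=1$, we get
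\[
\Big\|f(s_0)-\sum_{j=1}^mc_j(s_0)f(s_j)\Big\|_2\le C|\cB(s_0)|\le Ce^{-2ms_0/s(\ol)}.
\]
For large $n$, each point $s_0=s(\nu_i)$ satisfies $cl^{-3\pi/(2\delta)}\le s_0<s(\ul)$. With $p=2+3\pi/(2\delta)$, the right-hand side is then $O(1/n)$. Hence the weights
\[
h_{j,n}=\sum_{i=1}^lw_i\,c_j(s(\nu_i))
\]
reproduce the estimator in \eqref{eq:aux} up to $O(n^{-1}\log l)$ in $L^2$. This proves Theorem~\ref{thm:general}. \qed

\subsubsection{The Sector for TD(0)}

Assumptions~\ref{a:chain} and~\ref{a:lsa} hold for TD(0) \cite[Section 4.4]{HCX22}. Steps 2 and 3 use stability only through \eqref{eq:sector}. It suffices to verify \eqref{eq:sector} with $R=(1-\gamma)/28$ and $\cos\delta=(3+\gamma)/4$.

For $|\varphi|\le\delta$ and $0\ne w\in\mathbb C^d$, stationarity and Cauchy--Schwarz give
\[
\operatorname{Re}(e^{i\varphi}w^*\bar Aw)\le(\gamma-\cos\varphi)\,\E|\phi_0^\top w|^2<0.
\]
So $e^{i\varphi}\bar A$ is Hurwitz. By the argument of Step 1, it remains to show that each nonzero $\alpha$ in the closure of $\Omega$ is stable.

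Let $w_{k+1}=(I+\alpha A_k)w_k=w_k+\alpha\phi_k\xi_k$ and $y_k=\phi_k^\top w_k$. Then
\[
\xi_k=\gamma\phi_{k+1}^\top w_k-y_k=\gamma y_{k+1}-y_k-\alpha\gamma(\phi_{k+1}^\top\phi_k)\xi_k,
\]
so $|\xi_k|\le2(|y_k|+|y_{k+1}|)$. It follows that
\[
\|w_{k+1}\|^2-\|w_k\|^2\le2\operatorname{Re}(\alpha\xi_k\overline{y_k})+|\alpha\xi_k|^2\le|\alpha|\Big[(\gamma+14|\alpha|)(|y_k|^2+|y_{k+1}|^2)-2\cos\delta\,|y_k|^2\Big].
\]
Here $\gamma+14|\alpha|\le(1+\gamma)/2$. The potential $V_k=\|w_k\|^2-\frac{1+\gamma}2|\alpha||y_k|^2$ lies between $\|w_k\|^2/2$ and $\|w_k\|^2$, and it satisfies
\[
V_{k+1}\le V_k-\tfrac12(1-\gamma)|\alpha||y_k|^2.
\]
Put $Q=\sum_{k<l}|y_k|^2$. For $k<l$ we have $\|w_k-w_0\|^2\le4lQ$, so $\sum_{k<l}|\phi_k^\top w_0|^2\le10l^2Q$. For large $l$, the event $\sum_{k<l}\phi_k\phi_k^\top\succeq\frac l2\E\phi_0\phi_0^\top$ has probability at least $1/2$ from every initial state. On it, $V_l\le(1-c)V_0$ for all $w_0$, where $c>0$ may depend on $\alpha$. Since $V_k$ never increases, iterating over blocks shows that $\alpha$ is stable. This proves Corollary~\ref{cor:td}. \qed

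\end{document}
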